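# A Sharp Momentum Threshold for Clustered Federated Learning with Migrating Clients

Claude

*Autonomous unpublished manuscript*

**Abstract:** In clustered federated learning based on momentum gradient descent (CFL-MGD), a client that changes cluster takes its momentum buffer with it. We ask how much momentum the algorithm can tolerate under this migration. For gradient averaging with $P\ge2$ clusters, the threshold is $\beta_P=2/(1+\sqrt P)$. Below $\beta_P$, an explicit range of step sizes gives an $O(1/T)$ stationarity rate from every initialization, and exponential convergence for strongly convex losses. Above $\beta_P$, no step size is safe. For every step size, there are smooth, strongly convex losses, all with the same minimizer, on which the algorithm diverges exponentially from an open set of initial models. The dimension, the number of clients and the bound on the condition number do not depend on the step size. In contrast, model averaging with one local step tolerates every momentum coefficient below one.

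**Keywords:** clusters; federated learning; momentum gradient descent; client migration; divergence

## 1. Introduction

Clustered federated learning handles heterogeneous data by training $P$ models at once. In the iterative federated clustering algorithm (IFCA) [2], each client selects the model with the smallest local loss and helps to update it. Zhao et al. [1] added Polyak's momentum [3] to this scheme and called the result CFL-MGD. Their theorem assumes separated client populations and initial models close to the population optima.

A particular feature of CFL-MGD is where it keeps its momentum. The buffers are stored on the clients and averaged within each cluster after every round. A client that changes cluster therefore pushes its new model in a direction accumulated for its old one.

One might expect a small step size to make this harmless. Reassignment never increases the objective. With fixed clusters, the heavy-ball method is stable for every coefficient $\beta<1$ once the step size is small. This leads to our question: *for which $\beta$ does a small step size guarantee convergence when momentum migrates with the clients?*

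The contributions of this paper are as follows:

- We prove global convergence of gradient averaging for $\beta<\beta_P:=2/(1+\sqrt P)$, with no assumption on separation, initialization or cluster sizes. For model averaging with one local step, we prove the same for all $\beta<1$.
- We prove that $\beta_P$ is sharp. For every $\beta\in(\beta_P,1)$ and every step size, gradient averaging can diverge exponentially on strongly convex losses. This happens from zero buffers, without ties, and from models arbitrarily close to a minimizer shared by all clients.
- For every such $\beta$, we give a single smooth convex instance on which every step size fails.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $m$, $P$ | numbers of clients and clusters |
| $\eta$, $\beta$ | step size and momentum coefficient |
| $\chi^t\in\mathbb R^{P\times d}$ | matrix whose row $\chi_p^t$ is model $p$ in round $t$ |
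| $C_p^t$ | clients that select model $p$ in round $t$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert M\rVert_1$, $\lVert M\rVert_\infty$ | sum and maximum of the Euclidean norms of the rows |
| $e_p$, $\mathbf 1$, $\bar e$ | basis vectors of $\mathbb R^P$, their sum, and $\mathbf 1-e_1$ |

Section 2 reviews related work, and Sections 3 and 4 define the problem and the algorithm. Section 5 gives the theorems and main lemmas. Section 6 discusses their scope, and Section 7 concludes. The appendices complete the proofs.

## 2. Related Work

### 2.1. Clustered Learning and Data Heterogeneity

References [1,2] give statistical guarantees under separation and a warm start. Reference [4] clusters the clients by their momenta, also under a separation assumption. Reference [5] proves that gradient-based clustering without momentum converges to a fixed point from any initialization. Reference [6] studies initializations that leave a model permanently unused.

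The closest global result with momentum is due to Ding et al. ([7], Theorem 4.7). They obtain an $O(1/T)$ stationarity rate for a momentum version of Lloyd's algorithm whose buffers stay with the models. Their method has two safeguards: assignments are computed at extrapolated models, and each cluster size may change only by a prescribed factor per round. Theorem 1 needs neither safeguard, and it also gives convergence of the models for strongly convex losses. We know of no earlier threshold or divergence result for migrating buffers.

### 2.2. Momentum Method

Averaging client buffers appears in momentum federated learning [8]. For a single $L$-smooth objective, the classical energy argument for heavy ball applies when $\eta<2(1-\beta)/L$ [9]. Lemma 1 adapts this argument with a different kinetic energy. The number $(1+\sqrt P)/2$ is known to be the largest numerical radius of a $P\times P$ stochastic matrix [10]. We need a version for time-varying matrices, which we prove directly.

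Heavy ball can cycle on strongly convex functions [11,12], and our use of a sinusoidal orbit is inspired by the roots-of-unity cycles of [12]. Those cycles disappear when the step size is reduced at fixed $\beta$. Reference [13] shows limitations of momentum caused by heterogeneity under partial participation. The divergence proved here persists at arbitrarily small step sizes, with full participation and a common minimizer.

## 3. Preliminaries

Client $i\in[m]$ has a loss $\phi_i:\mathbb R^d\to\mathbb R$. The clustering objective is

$$\Phi(\chi)=\frac1m\sum_{i=1}^m\min_{p\in[P]}\phi_i(\chi_p).$$

A partition $(C_p)$ of the clients is *optimal at $\chi$* if each $i\in C_p$ attains its minimum at $p$. Empty clusters are allowed. We call $\chi$ a *fixed point* if some partition optimal at $\chi$ satisfies $\sum_{i\in C_p}\nabla\phi_i(\chi_p)=0$ for all $p$.

Along a run, we measure stationarity by the matrix $G^t$ with rows

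$$G_p^t=\frac1m\sum_{i\in C_p^t}\nabla\phi_i(\chi_p^t).$$

In the absence of ties, $G^t=\nabla\Phi(\chi^t)$.

## 4. CFL-MGD Algorithm

We study the updates of ([1], Equations (3)–(6) and (8)) with full participation and exact losses and gradients. Model averaging uses one local step.

**Algorithm 1.** Choose $\chi^0$ and set $u_i^0=0$. For $t=0,1,\dots$:

1. Choose a partition $(C_p^t)$ that is optimal at $\chi^t$, breaking ties arbitrarily.
2. Each client $i\in C_p^t$ computes $\tilde u_i=\beta u_i^t+\nabla\phi_i(\chi_p^t)$. Let $\bar u_p$ be the mean of these vectors over $C_p^t$, or zero if the cluster is empty.
3. Update the models by one of two rules.
   - *Gradient averaging:* $\chi_p^{t+1}=\chi_p^t-\frac\eta m\sum_{i\in C_p^t}\tilde u_i$.
   - *Model averaging:* $\chi_p^{t+1}=\chi_p^t-\eta\bar u_p$.
4. Set $u_i^{t+1}=\bar u_p$ for all $i\in C_p^t$.

Put $M^0=0$ and $M_p^{t+1}=|C_p^t|\bar u_p/m$. Define the *migration matrix*

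$$A_t(q,p)=\frac{|C_q^t\cap C_p^{t-1}|}{|C_p^{t-1}|}.$$

If $t=0$ or $C_p^{t-1}$ is empty, then $M_p^t=0$, and column $p$ may be any probability vector. Thus $A_t$ is column-stochastic, and gradient averaging reads

$$M^{t+1}=\beta A_tM^t+G^t,\qquad \chi^{t+1}=\chi^t-\eta M^{t+1}.\tag{1}$$

Migration conserves the sum of the rows of $M^t$. However, it can concentrate this sum in one row and thereby increase $\|M^t\|$.

## 5. Theoretical Guarantees

**Assumption 1** (Smoothness). *Each $\phi_i$ is bounded below and has an $L$-Lipschitz gradient.*

**Assumption 2** (Strong convexity). *Each $\phi_i$ is $\mu$-strongly convex, with $\mu>0$.*

**Theorem 1.** *Suppose Assumption 1 holds. Let $\beta_*=\beta_P$ for gradient averaging and $\beta_*=1$ for model averaging. Let $\beta\ge0$ and $\eta>0$ satisfy*

$$\delta:=1-\frac{\beta}{\beta_*}-\frac{L\eta}{2}>0.$$

*Then, for every initialization and every $T\ge1$,*

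$$\frac1T\sum_{t=0}^{T-1}\|G^t\|^2\le\frac{9\,(\Phi(\chi^0)-\inf\Phi)}{\eta\delta T}.$$

*If Assumption 2 also holds, then $\chi^t$ converges to a fixed point at an exponential rate, with constants that may depend on the run.*

**Theorem 2.** *Let $P\ge2$ and $\beta_P<\beta<1$. There are $m$, $\kappa$ and $v>0$, depending only on $P$ and $\beta$, with the following property. For every $L>0$ and $\eta>0$, there exist $m$ piecewise quadratic losses on $\mathbb R^{P+2}$ such that:*

*(a) each loss is $L$-smooth and strongly convex, has condition number at most $\kappa$, and attains its minimum value zero at the origin;*

*(b) for all $\chi^0$ in a nonempty open cone not containing the origin, gradient averaging never meets a tie and*

$$\Phi(\chi^t)\ge\tfrac12\big(1+v\min\{1,\eta L\}\big)^{2t}\,\Phi(\chi^0)\qquad\text{for all }t\ge0.$$

The losses in Theorem 2 depend on $\eta$. Without strong convexity, one instance suffices.

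**Theorem 3.** *Let $P\ge2$ and $\beta_P<\beta<1$. There are finitely many nonnegative, convex, smooth and Lipschitz losses on $\mathbb R^{P+2}$, and a constant $v>0$, with the following property. For every $\eta>0$, there is a nonempty open set of initial models from which gradient averaging never meets a tie and $\Phi(\chi^t)\ge v\eta t$ for all $t$.*

We prove the three theorems in Appendices B, C and D.

**Remark 1.** For $P=1$, Theorem 1 gives the classical range $\eta<2(1-\beta)/L$. For step sizes in this range, heavy ball converges on the losses of Theorem 2 under every fixed partition. The divergence is therefore caused by migration.

We first prove the energy inequality behind Theorem 1.

**Lemma 1.** *Under the hypotheses of Theorem 1, there are sequences $V_t$ and $R_t\ge0$, with $R_0=0$, such that*

$$\Phi(\chi^t)\le V_t\le\Phi(\chi^t)+\eta R_t^2,\qquad V_{t+1}\le V_t-\eta\delta R_{t+1}^2,\tag{2}$$

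$$\|G^t\|\le R_{t+1}+2R_t,\qquad \|\chi^{t+1}-\chi^t\|\le\eta\sqrt m\,R_{t+1}.\tag{3}$$

**Proof of Lemma 1.** Let $\Delta=\chi^{t+1}-\chi^t$. Evaluating the new models on the old partition gives

$$\Phi(\chi^{t+1})\le\Phi(\chi^t)+\langle G^t,\Delta\rangle+\frac L2\sum_p\frac{|C_p^t|}{m}\|\Delta_p\|^2.\tag{4}$$

*Gradient averaging.* Set

$$R_t=\|M^t\|,\qquad V_t=\Phi(\chi^t)+\frac{\eta\beta}{2\sqrt P}\|M^t\|_1^2.$$

Since $\|A_tM^t\|_1\le\|M^t\|_1$, Equation (1) gives

$$\begin{aligned}\langle G^t,M^{t+1}\rangle&\ge R_{t+1}^2-\beta\|M^{t+1}\|_\infty\|M^t\|_1\\&\ge R_{t+1}^2-\frac{\beta\sqrt P}{2}\|M^{t+1}\|_\infty^2-\frac{\beta}{2\sqrt P}\|M^t\|_1^2.\end{aligned}\tag{5}$$

The Gram matrix of the unit vectors $e_p$ and $\mathbf 1/\sqrt P$ has largest eigenvalue $1+1/\sqrt P$. Apply this to the vector of row norms of a matrix $M$, with $p$ the index of its largest row. We obtain

$$\sqrt P\,\|M\|_\infty^2+\frac{\|M\|_1^2}{\sqrt P}\le(1+\sqrt P)\|M\|^2.\tag{6}$$

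Combining (4), (5) and (6), with $M=M^{t+1}$, proves the decrease of $V_t$. The other inequalities follow from (1), from $\|A_tM\|\le\|M\|_1\le\sqrt P\|M\|$, and from $\beta\sqrt P<2$.

*Model averaging.* Set $R_t^2=\frac1m\sum_i\|u_i^t\|^2$ and $V_t=\Phi(\chi^t)+\frac{\eta\beta}2R_t^2$. We have

$$G_p^t=\frac1m\sum_{i\in C_p^t}(u_i^{t+1}-\beta u_i^t).$$

By the Cauchy–Schwarz inequality, $\|G^t\|\le R_{t+1}+\beta R_t$, and

$$\sum_p\langle G_p^t,\bar u_p\rangle=R_{t+1}^2-\frac\beta m\sum_i\langle u_i^t,u_i^{t+1}\rangle\ge\Big(1-\frac\beta2\Big)R_{t+1}^2-\frac\beta2R_t^2.$$

The last term of (4) equals $L\eta^2R_{t+1}^2/2$, which proves (2). Finally, $\sum_p\|\bar u_p\|^2\le mR_{t+1}^2$. □

We now turn to divergence. Fix $P\ge2$ and $\beta\in(\beta_P,1)$, and write $k=P-1$. We call cluster 1 the *hub* and the other clusters *satellites*. The matrix $E=e_1\mathbf 1^\top$ moves all momentum to the hub.

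The construction has two parts. First, migration matrices close to $E$ sustain an oscillation in one coordinate, and this oscillation makes the clients migrate periodically. Second, a small periodic variation in the number of migrants turns oscillating gradients in the other coordinates into a steady uphill drift. The threshold enters only in the first part.

**Lemma 2.** *There are an integer $N\ge3$, numbers $\alpha\in(0,1)$ and $K>0$, and sequences $f_t,X_t,Y_t$ in the span of $\cos\omega t$ and $\sin\omega t$, where $\omega=2\pi/N$, such that:*

*(a) $X$ and $Y$ form a basis of this span, and $Y_t-\alpha X_t=Kf_t$;*

*(b) $x^t=X_te_1+Y_t\bar e$ solves the following recursion in $\mathbb R^P$:*

$$z^0=0,\qquad z^{t+1}=\beta Ez^t+f_t(k\alpha e_1-\bar e),\qquad x^{t+1}=x^t-z^{t+1}.$$

**Proof of Lemma 2.** Put

$$b=\frac{\beta(2\cos\omega-1-\beta)}{1-\beta}.$$

As $N\to\infty$, $b$ increases to $\beta$, so we can fix $N$ with $\beta_P<b<\beta$. The ratio $(1+k\alpha^2)/(1+k\alpha)$ equals $\beta_P$ at $\alpha=1/(1+\sqrt P)$ and equals 1 at $\alpha=1$. Choose $\alpha\in(0,1)$ at which it equals $b$.

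Let $s_t=\sin\omega t$ and $f_t=s_{t+1}-\beta s_t$. Since $s_0=0$, the recursion gives $\mathbf 1^\top z^t=-k(1-\alpha)s_t$. It also gives $z_p^{t+1}=-f_t$ for $p\ge2$. Hence (b) holds if

$$Y_{t+1}-Y_t=f_t,\qquad X_{t+1}-X_t=k(1-\alpha)s_{t+1}-kf_t.$$

The difference operator is invertible on the span, so these equations define $X$ and $Y$. Their right-hand sides are linearly independent, so $X$ and $Y$ form a basis.

By the choice of $\alpha$, the increment of $Y_t-\alpha X_t$ is $(1+k\alpha)(bs_{t+1}-\beta s_t)$. The identity $s_{t+2}=2s_{t+1}\cos\omega-s_t$ gives

$$f_{t+1}-f_t=\frac{1-\beta}{\beta}(bs_{t+1}-\beta s_t).$$

Thus (a) holds with $K=\beta(1+k\alpha)/(1-\beta)$. □

We next specify groups of identical clients, an $N$-periodic assignment schedule, and the gradients that the groups should produce. Losses that realize these data are given in Appendices C and D.

Let $f^{(0)}<\dots<f^{(J)}$ be the distinct values of $f_t$. Put

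$$\lambda_j=f^{(j)}-f^{(j-1)},\qquad\theta_j=\tfrac K2\big(f^{(j)}+f^{(j-1)}\big)\quad(j\in[J]),\qquad\theta_0=\tfrac12(1+\cos\omega).$$

By Lemma 2(a), for each $\tau\in\{0,\dots,N-1\}$ there are numbers $r_\tau,r'_\tau$ with

$$r_\tau Y_t-r'_\tau X_t=\cos\omega(t-\tau)\quad\text{for all }t.$$

Let $n$ be a large integer, $\varepsilon=1/n$ and $\gamma=\varepsilon^3$. Let $\nu_\tau=2$ if $\tau\equiv0\pmod N$, and $\nu_\tau=1$ otherwise. The groups are listed in Table 2. Drivers and carriers are called *mobile* groups.

**Table 2.** Groups and schedule.

| Group | Size | Scheduled cluster in round $t$ |
|---|---|---|
| Anchor $1$ | $n^3$ | $1$ |
| Anchor $p\ge2$ | $1$ | $p$ |
| Driver $(p,j)$, $p\ge2$, $j\in[J]$ | $1$ | $p$ if $Kf_t>\theta_j$, otherwise $1$ |
| Carrier $(p,\tau)$, $p\ge2$, $0\le\tau<N$ | $\nu_\tau n^2$ | $p$ if $t\equiv\tau\pmod N$, otherwise $1$ |

In the construction, $A_t$ denotes the periodic migration matrix of this schedule.

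Give $\mathbb R^{P+2}$ an orthonormal basis $o_x,o_w,o_1,\dots,o_P$. Let $S$ be the matrix with rows $o_1,\dots,o_P$, and let $h_q=2o_q-\sum_{l=1}^Po_l$. For a driver $g=(p,j)$, define

$$a_{g,p}=-\lambda_jo_x+\varepsilon\lambda_j\theta_jo_w+\gamma h_p,\qquad a_{g,1}=-\alpha\lambda_jo_x+\gamma h_1.$$

For a carrier $g=(p,\tau)$, define

$$\begin{aligned}a_{g,p}&=-\varepsilon r_\tau o_x+\varepsilon^2\theta_0o_w-\varepsilon\,1_{\{\tau=N-1\}}o_1+\gamma h_p,\\ a_{g,1}&=-\varepsilon r'_\tau o_x-\varepsilon\,1_{\{\tau=0\}}o_p+\gamma h_1.\end{aligned}$$

In both cases, put $a_{g,q}=h_q$ for $q\notin\{1,p\}$. Then, for $q,l\in[P]$,

$$\langle a_{g,q},o_q\rangle=\begin{cases}\gamma,&q\in\{1,p\},\\1,&\text{otherwise},\end{cases}\qquad\langle a_{g,q},o_l\rangle<0\quad(l\ne q).\tag{7}$$

Let $F^t$ be the matrix whose row $q$ is the sum of $a_{g,q}$ over the mobile groups scheduled in cluster $q$ in round $t$. The next lemma supplies the gradients $c_p$ of the anchors.

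**Lemma 3.** *For all large $n$, there are matrices $c$ and $\xi^0$ such that the solution of*

$$Z^0=0,\qquad Z^{t+1}=\beta A_tZ^t+F^t+c,\qquad\xi^{t+1}=\xi^t-Z^{t+1}-\gamma S\tag{8}$$

*has the following properties.*

*(a) Each of $Z^t$ and $\xi^t$ is an $N$-periodic sequence plus $O(\beta^t)$.*

*(b) For each mobile group $g$ with satellite $p$, the number*

$$D_g^t=\langle a_{g,p},\xi_p^t\rangle-\langle a_{g,1},\xi_1^t\rangle$$

*is negative when $g$ is scheduled in $p$ and positive otherwise. Moreover, $\inf_t|D_g^t|>0$.*

*(c) $\langle c_p,o_p\rangle>0$ for every $p\in[P]$.*

We prove Lemma 3 in Appendix A. Property (b) will make the clients choose the schedule themselves. Property (c) makes a drift along $S$ go uphill.

## 6. Examples and Analysis

Table 3 gives some values of the threshold.

**Table 3.** Momentum threshold for gradient averaging.

| $P$ | 2 | 3 | 4 | 9 | 100 |
|---|---|---|---|---|---|
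| $\beta_P$ | 0.828 | 0.732 | 0.667 | 0.500 | 0.182 |

The common choice $\beta=0.9$, used in the CIFAR-10 experiment of [1], exceeds the threshold for every $P\ge2$. For this choice, $N=80$ gives $b\approx0.845$ in Lemma 2, so the same period works for all $P$.

This does not contradict the experiments of [1], and our examples lie outside its assumption of separated optima. They use many clients and very unequal clusters.

Some imbalance is in fact necessary. Suppose that all cluster sizes stay in an interval $[s,\varrho s]$ with $s>0$. For $t\ge1$, the row sums of $A_t$ are then at most $\varrho$, so its spectral norm is at most $\sqrt\varrho$. Hence

$$\langle M^{t+1},A_tM^t\rangle\le\tfrac12\sqrt\varrho\,\big(\|M^{t+1}\|^2+\|M^t\|^2\big).$$

With $V_t=\Phi(\chi^t)+\frac12\eta\beta\sqrt\varrho\,\|M^t\|^2$, Lemma 1 and Theorem 1 hold for this run with $\beta_*=1/\sqrt\varrho$.

There are also two simple repairs. One can divide by $|C_p^t|$ instead of $m$, which gives model averaging. Alternatively, one can keep $M^t$ on the server, which replaces $A_t$ by the identity in (1); the preceding argument then applies with $\varrho=1$. Both repairs restore the full range $\beta<1$, $\eta<2(1-\beta)/L$.

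## 7. Conclusions

When momentum migrates with the clients, gradient averaging has the sharp threshold $2/(1+\sqrt P)$. Below it, small step sizes guarantee convergence for smooth, strongly convex losses. Above it, even a minimizer shared by all clients can be unstable, however small the step size. We have not settled the boundary value $\beta=\beta_P$. Our convergence theorem also does not cover sampling noise, partial participation or several local steps.

## Appendix A. Proof of Lemma 3

In this appendix, constants in $O(\varepsilon^j)$ depend only on $P$ and $\beta$. The number of groups does not depend on $n$. Sums over $\tau$ run over one period.

**Expansion of the migration matrices.** Each satellite contains at least $n^2$ carriers, all of which leave for the hub in the next round, and $O(1)$ other clients. The hub contains $n^3+O(n^2)$ clients and sends $\nu_tn^2+O(1)$ of them to each satellite in round $t$. Therefore

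$$A_t=E+\varepsilon\nu_t\,ye_1^\top+O(\varepsilon^2),\qquad y=\bar e-ke_1.$$

Define

$$B_t=I+\sum_{j\ge1}\beta^jA_{t+j}\cdots A_{t+1},\qquad\mathcal B=\sum_\tau B_\tau,\qquad B=(I-\beta E)^{-1}.$$

Every column-stochastic matrix $A$ satisfies $EA=E$, and hence $A_tA=E+(A_t-E)A$. Applying this identity twice gives, uniformly in $j\ge1$,

$$A_{t+j}\cdots A_{t+1}=E+\varepsilon\nu_{t+j}\,ye_1^\top E^{j-1}+O(\varepsilon^2).$$

Let $\pi_t=\sum_{j\ge1}\beta^j\nu_{t+j}$. Since $E^2=E$ and $e_1^\top E=\mathbf 1^\top$, summation yields

$$B_t=B+\varepsilon\,y(\pi_te_1+\beta\pi_{t+1}\bar e)^\top+O(\varepsilon^2).$$

In particular, $\mathcal B=NB+O(\varepsilon)$ is invertible. Put $W_\tau=\mathcal B^{-1}B_\tau$, so that $\sum_\tau W_\tau=I$. Let $\bar\pi$ be the mean of $\pi_\tau$. Since $Ey=0$, we have $B^{-1}y=y$, and therefore

$$W_\tau=\frac IN+\frac\varepsilon N\,y\big((\pi_\tau-\bar\pi)e_1+\beta(\pi_{\tau+1}-\bar\pi)\bar e\big)^\top+O(\varepsilon^2).\tag{A1}$$

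For $0\le\tau<N$, we have $\pi_\tau=\beta/(1-\beta)+\beta^{N-\tau}/(1-\beta^N)$. Thus

$$\zeta:=(\bar\pi-\pi_0)/N>0.$$

**Proof of (a).** Choose

$$c=-\mathcal B^{-1}\Big(N\gamma S+\sum_\tau B_\tau F^\tau\Big).\tag{A2}$$

Since $B_t=I+\beta B_{t+1}A_{t+1}$, every solution of a recursion $M^{t+1}=\beta A_tM^t+G^t$ satisfies

$$B_tG^t=M^{t+1}+\beta B_{t+1}A_{t+1}M^{t+1}-\beta B_tA_tM^t.\tag{A3}$$

Apply this to (8) and telescope:

$$\xi^t=\xi^0-\sum_{j=0}^{t-1}\big(B_j(F^j+c)+\gamma S\big)+\beta B_tA_tZ^t.\tag{A4}$$

By (A2), the sum vanishes over every full period. The recursion for $Z^t$ is periodic and contracts differences by the factor $\beta$ in $\|\cdot\|_1$. Hence $Z^t$ is periodic up to $O(\beta^t)$, and (A4) gives the same for $\xi^t$.

**Proof of (b).** In the direction $o_x$, the drivers contribute $-(f_t-f^{(0)})$ to each satellite row of $F^t$ and $-k\alpha(f^{(J)}-f_t)$ to the hub row. All other contributions to $F^t$ are $O(\varepsilon)$. Also, $c=-\frac1N\sum_\tau F^\tau+O(\varepsilon)$, and $f_t$ has mean zero. Consequently,

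$$F^t+c=f_t(k\alpha e_1-\bar e)\,o_x^\top+O(\varepsilon).$$

By contraction, $Z^t=z^to_x^\top+O(\varepsilon)$ uniformly in $t$, where $z^t$ is as in Lemma 2.

Take $\xi^0=x^0o_x^\top+n\mathbf 1o_w^\top$. Formula (A4) also holds for the recursion of Lemma 2, with $A_t=E$, $B_t=B$ and $\gamma=0$. In both versions, fewer than $N$ terms of the sum remain after full periods are removed. Comparing them gives

$$\xi^t=x^to_x^\top+n\mathbf 1o_w^\top+O(\varepsilon)\quad\text{uniformly in }t.$$

It follows that

$$D_g^t=\begin{cases}-\lambda_j(Kf_t-\theta_j)+O(\varepsilon)&\text{for a driver }(p,j),\\-\varepsilon\big(\cos\omega(t-\tau)-\theta_0\big)+O(\varepsilon^2)&\text{for a carrier }(p,\tau).\end{cases}$$

The quantities $Kf_t-\theta_j$ and $\cos\omega(t-\tau)-\theta_0$ take finitely many values, none of them zero. They are positive exactly when the group is scheduled in $p$. This proves (b).

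**Proof of (c).** Define

$$Q(q,p)=-\sum_\tau W_\tau(q,p)\langle F_p^\tau,o_q\rangle.$$

By (A2),

$$\langle c_q,o_q\rangle=\sum_pQ(q,p)-N\gamma\,\mathcal B^{-1}(q,q).\tag{A5}$$

For $p\ge2$ and $0\le\tau<N$, the definitions give

$$\langle F_p^\tau,o_1\rangle=-\varepsilon1_{\{\tau=N-1\}}+O(\varepsilon^3),\qquad\langle F_1^\tau,o_p\rangle=-\varepsilon1_{\{\tau\ne0\}}+O(\varepsilon^3).$$

All other products $\langle F_p^\tau,o_q\rangle$ with $p,q\in[P]$ are $O(\varepsilon^3)$. Using $\sum_\tau W_\tau=I$ and (A1), we obtain, for $p\ge2$,

$$\begin{aligned}Q(1,p)&=\varepsilon W_{N-1}(1,p)+O(\varepsilon^3)=k\beta\zeta\varepsilon^2+O(\varepsilon^3),\\Q(p,1)&=-\varepsilon W_0(p,1)+O(\varepsilon^3)=\zeta\varepsilon^2+O(\varepsilon^3).\end{aligned}\tag{A6}$$

All other entries of $Q$ are $O(\varepsilon^3)$. Each row of $Q$ thus has a positive sum of order $\varepsilon^2$. Since $\gamma=\varepsilon^3$, the right-hand side of (A5) is positive for large $n$. □

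## Appendix B. Proof of Theorem 1

Summing (2) gives

$$\sum_{t\ge1}R_t^2\le\frac{\Phi(\chi^0)-\inf\Phi}{\eta\delta}.$$

By (3) and Minkowski's inequality, $\sum_t\|G^t\|^2\le9\sum_tR_t^2$. This proves the first claim. It also shows that $R_t$, $G^t$ and $\chi^{t+1}-\chi^t$ tend to zero.

Now suppose Assumption 2 holds. Let $\mathcal Z$ be the finite set of minimizers of the functions $\sum_{i\in C}\phi_i$, over all nonempty $C\subseteq[m]$.

Fix $p$. Model $p$ does not move while its cluster is empty. If the cluster is nonempty only finitely often, the model is eventually constant. Otherwise, let $t_1<t_2<\cdots$ be the rounds in which it is nonempty. Strong convexity gives

$$\operatorname{dist}(\chi_p^{t_j},\mathcal Z)\le\frac m\mu\|G_p^{t_j}\|\to0.$$

Moreover, $\chi_p^{t_{j+1}}=\chi_p^{t_j+1}$, so the differences between consecutive terms tend to zero. Since $\mathcal Z$ is finite, the model converges. Hence $\chi^t$ has a limit $\chi^\infty$.

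For large $t$, the partition $(C_p^t)$ is one that occurs infinitely often. By continuity, every such partition is optimal at $\chi^\infty$ and has zero cluster gradients there. Thus $\chi^\infty$ is a fixed point. Applying strong convexity to each nonempty cluster gives, for large $t$,

$$\Phi(\chi^t)-\Phi(\chi^\infty)\le\frac m{2\mu}\|G^t\|^2.$$

The sequence $w_t=V_t-\Phi(\chi^\infty)$ is nonincreasing and tends to zero. By (2) and (3), there are constants $C,C'$ such that, for large $t$,

$$w_{t+1}\le w_t\le C(R_t^2+R_{t+1}^2)\le C'(w_{t-1}-w_{t+1}).$$

Hence $w_{t+1}\le\frac{C'}{1+C'}w_{t-1}$. Since $R_{t+1}^2\le w_t/(\eta\delta)$, the increments of $\chi^t$ decay exponentially by (3). □

## Appendix C. Proof of Theorem 2

We choose $n$, then a curvature parameter $\Lambda$, and then a small step size. The last step of the proof removes the restriction on the step size.

We use the following first-order perturbation theorem ([14], Chapter II, Section 5.4).

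**Fact.** *Let $T(s)=T_0+sT_1+o(s)$ be a family of matrices. Let $\lambda$ be a semisimple eigenvalue of $T_0$, with spectral projection $\mathcal P$. The eigenvalues of $T(s)$ that tend to $\lambda$ are $\lambda+s\lambda_j'+o(s)$. Here the $\lambda_j'$ are the eigenvalues of $\mathcal PT_1\mathcal P$ on the range of $\mathcal P$, counted with multiplicity.*

**Step 1: The losses.** A client in a group $g$ of size $n_g$ receives the loss $(m/n_g)\psi_g$. When the groups follow the schedule, $G_p^t$ is then the sum of $\nabla\psi_g(\chi_p^t)$ over the groups in cluster $p$.

For a mobile group with satellite $p$, set

$$\psi_g(z)=\frac\gamma4\|z\|^2+\frac1\gamma\sum_{q=1}^P\max\Big\{0,\big\langle a_{g,q}-\tfrac\gamma2o_q,\,z\big\rangle\Big\}^2.$$

By (7), exactly the $q$-th term of the sum is active near $o_q$, so $\psi_g$ is a quadratic form there. Direct evaluation gives

$$\psi_g(o_q)=\gamma/2,\qquad\nabla\psi_g(o_q)=a_{g,q}\qquad(q\in\{1,p\}),\tag{A7}$$

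and $\psi_g(o_q)>\gamma/2$ for the other $q$.

Let $\Pi_p$ be the orthogonal projection onto $o_p^\perp$. For anchor $p$, set

$$\psi_g(z)=\frac{\langle c_p,z\rangle^2}{2\langle c_p,o_p\rangle}+\frac\Lambda2\|\Pi_pz\|^2,\qquad\Lambda>\max_q\langle c_q,o_q\rangle.$$

This form is positive definite by Lemma 3(c). Its gradient at $o_p$ is $c_p$, and its value at $o_p$ is smaller than its value at any other $o_q$.

All these losses are smooth, strongly convex, piecewise quadratic and positively homogeneous of degree two. The stated properties persist, with uniform constants, when $c$ is perturbed slightly.

Let $H_t(c)$ be the linear map that acts on row $p$ by the sum of the Hessians at $o_p$ of the groups scheduled in cluster $p$. It is periodic in $t$ and smooth in $c$, and $H_t(c)S=F^t+c$. While the schedule is followed and $\chi^t$ lies in a small cone around $S$, the algorithm is the linear system

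$$M^{t+1}=\beta A_tM^t+H_t(c)\chi^t,\qquad\chi^{t+1}=\chi^t-\eta M^{t+1}.\tag{A8}$$

**Step 2: The averaged system.** With $c$ as in (A2), put $\mathcal L=\sum_\tau B_\tau H_\tau(c)$. Then $-\mathcal LS=N\gamma S$. We show that, for large $n$ and then large $\Lambda$, the eigenvalue $N\gamma$ of $-\mathcal L$ is simple and all other eigenvalues have smaller real part.

Write $\mathcal L=\Lambda\mathcal B\Pi+\mathcal L_0$, where $\Pi$ applies $\Pi_p$ to row $p$ and $\mathcal L_0$ does not depend on $\Lambda$. The map $\mathcal B\Pi$ acts on each column separately. It acts by $\mathcal B$ on the columns $o_x$ and $o_w$, and by $\mathcal B(I-e_qe_q^\top)$ on the column $o_q$. The eigenvalues of the latter matrix are zero and those of the principal submatrix of $\mathcal B$ obtained by deleting index $q$.

As $n\to\infty$, $\mathcal B$ tends to $NB$, which is triangular with positive diagonal. Hence, for large $n$, zero is a semisimple eigenvalue of $\mathcal B\Pi$ of multiplicity $P$, and all other eigenvalues have positive real part. Dual bases of the right and left null spaces are

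$$S^{(p)}=e_po_p^\top,\qquad\ell_q(U)=\frac{e_q^\top\mathcal B^{-1}Uo_q}{\mathcal B^{-1}(q,q)}.$$

Apply the Fact to $\mathcal L/\Lambda$, with $s=1/\Lambda$. As $\Lambda\to\infty$, all but $P$ eigenvalues of $-\mathcal L$ have real part tending to $-\infty$. The remaining ones tend to the eigenvalues of the matrix

$$\Gamma(q,p)=-\ell_q(\mathcal L_0S^{(p)})=\frac{Q(q,p)-1_{\{p=q\}}\langle c_q,o_q\rangle}{\mathcal B^{-1}(q,q)}.$$

By (A5), $\Gamma-N\gamma I$ has zero row sums. The diagonal entries of $\mathcal B^{-1}$ have positive limits as $n\to\infty$. By (A6), $\varepsilon^{-2}(\Gamma-N\gamma I)$ therefore tends to the generator of a Markov chain with positive rates in both directions between the hub and each satellite.

This chain is irreducible. Its generator has a simple zero eigenvalue, and all its other eigenvalues have negative real part. The same then holds for $\Gamma-N\gamma I$ when $n$ is large. Fix such an $n$. Since $N\gamma$ is an exact eigenvalue of $-\mathcal L$ for every $\Lambda$, the claim follows for large $\Lambda$. Fix such a $\Lambda$.

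**Step 3: An exact growing solution with zero initial buffers.** Put $\rho=1+\eta\gamma$ and substitute

$$\chi^t=\rho^t(S+\eta\xi^t),\qquad M^t=\rho^{t-1}Z^t.\tag{A9}$$

System (A8) becomes

$$\begin{aligned}Z^{t+1}&=\frac\beta\rho A_tZ^t+F^t+c+\eta H_t(c)\xi^t,\\\rho\,\xi^{t+1}&=\xi^t-Z^{t+1}-\gamma S.\end{aligned}\tag{A10}$$

At $\eta=0$, this is (8). We keep $\xi^0$ and $Z^0=0$ fixed and regard $(\xi,Z,c)$ as unknown.

Fix $\vartheta\in(\beta,1)$. Let $\mathcal X$ be the Banach space of matrix sequences that are an $N$-periodic sequence plus an $O(\vartheta^t)$ remainder. Its norm is the maximum norm of the periodic part plus the supremum of $\vartheta^{-t}$ times the norm of the remainder. Near the solution of Lemma 3, the residuals of (A10) define a smooth map into $\mathcal X^2$. Its derivative in $(\xi,Z,c)$ at $\eta=0$ is

$$(\dot\xi,\dot Z,\dot c)\mapsto\big(\dot Z^{t+1}-\beta A_t\dot Z^t-\dot c,\ \ \dot\xi^{t+1}-\dot\xi^t+\dot Z^{t+1}\big)_{t\ge0},\qquad\dot\xi^0=\dot Z^0=0.$$

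This derivative is bijective. Indeed, prescribe its two components in $\mathcal X$. For each $\dot c$, the first equation has a unique solution $\dot Z\in\mathcal X$, because $\beta<\vartheta$. By (A3), the periodic part of $\dot Z$ sums over one period to $\mathcal B\dot c$ plus a term independent of $\dot c$. The second equation then determines the increments of $\dot\xi$. We have $\dot\xi\in\mathcal X$ exactly when the periodic part of these increments sums to zero. Since $\mathcal B$ is invertible, this holds for exactly one $\dot c$.

By the implicit function theorem, (A10) has a solution that depends smoothly on small $\eta$. In particular, $c(\eta)=c+O(\eta)$, and $\xi^t(\eta)=\xi^t+O(\eta)$ uniformly in $t$. From now on, the anchor losses use $c(\eta)$.

**Step 4: The clients follow the schedule.** For small $\eta$, the matrices $S+\eta\xi^t(\eta)$ are uniformly close to $S$. Along (A9), each anchor therefore strictly prefers its own model. Each mobile group with satellite $p$ strictly prefers models 1 and $p$ to all others. By (A7) and homogeneity,

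$$\psi_g(\chi_p^t)-\psi_g(\chi_1^t)=\rho^{2t}\big(\eta D_g^t+O(\eta^2)\big)$$

uniformly in $t$. By Lemma 3(b), the scheduled model is the unique best one in every round. The margin is at least a positive constant, depending on $\eta$, times $\rho^{2t}$. By induction on $t$, (A9) is the actual run of Algorithm 1.

**Step 5: An open set of initial models.** In (A8), put $\Xi^t=\chi^t-\eta\beta B_tA_tM^t$. By (A3),

$$\Xi^{t+1}=\Xi^t-\eta B_tH_t(c(\eta))\chi^t.$$

In the variables $(\Xi,M)$, the map over one period is smooth in $\eta$ and has the block form

$$\begin{pmatrix}I-\eta\mathcal L+O(\eta^2)&O(\eta^2)\\O(1)&\beta^NA_{N-1}\cdots A_0+O(\eta)\end{pmatrix}.$$

At $\eta=0$, the eigenvalue 1 is semisimple, and its left eigenspace is spanned by the coordinates of $\Xi$. All other eigenvalues have modulus at most $\beta^N$. By the Fact, the eigenvalues near 1 are $1+\eta\lambda'+o(\eta)$, where $\lambda'$ runs over the spectrum of $-\mathcal L$.

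By Step 2, for small $\eta$ exactly one of them has the form $1+\eta N\gamma+o(\eta)$. It is simple and strictly largest in modulus. The periodic parts of $\xi(\eta)$ and $Z(\eta)$ also solve (A10), so $\rho^N$ is an eigenvalue of the period map. It must be this dominant eigenvalue.

Consequently, changing $\chi^0$ by $\Delta$, with $M^0=0$, changes the solution of (A8) by at most $C\rho^t\|\Delta\|$, where $C$ does not depend on $t$. For small $\Delta$, the strict inequalities of Step 4 persist for all $t$. Also, $\rho^{-t}\chi^t$ stays as close to $S$ as we wish if $\eta$ and $\Delta$ are small. Since $\Phi(S)>0$, we obtain

$$\Phi(\chi^t)=\rho^{2t}\Phi(\rho^{-t}\chi^t)\ge\tfrac12\rho^{2t}\Phi(\chi^0).$$

By homogeneity, the same holds for every positive multiple of these initial models. This gives the open cone.

**Step 6: Arbitrary $L$ and $\eta$.** The preceding steps apply to all step sizes in some interval $(0,\eta_0]$. The client losses are $L_0$-smooth and $\mu_0$-strongly convex, where $\eta_0$, $L_0$, $\mu_0$ and $m$ depend only on $P$ and $\beta$.

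Given $L$ and $\eta$, take the instance for $\eta'=\min\{\eta_0,\eta L/L_0\}$ and multiply its losses by $\eta'/\eta$. The new losses are $L$-smooth. With step size $\eta$, they generate the same models as the old losses with step size $\eta'$. The theorem follows with $\kappa=L_0/\mu_0$ and $v=\gamma\min\{\eta_0,1/L_0\}$. □

## Appendix D. Proof of Theorem 3

Take the data of Lemma 3 and fix $\Lambda>\max_q\langle c_q,o_q\rangle$. Let

$$\sigma(s)=\begin{cases}0,&s\le-1,\\(s+1)^2/4,&|s|\le1,\\s,&s\ge1.\end{cases}$$

As before, a client in group $g$ has the loss $(m/n_g)\psi_g$, where now

$$\psi_g(z)=\begin{cases}\sum_q\sigma(\langle a_{g,q},z\rangle)&\text{for a mobile group},\\\sigma(\langle c_p,z\rangle)+\Lambda\sum_{q\ne p}\sigma(\langle h_q,z\rangle)&\text{for anchor }p.\end{cases}$$

These losses are nonnegative, convex, smooth and Lipschitz, and they do not depend on $\eta$.

Given $\eta>0$, consider

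$$\chi^t=(r+\eta\gamma t)S+\eta\xi^t+\Delta,\qquad M^t=Z^t,$$

where $r$ is large and $\|\Delta\|$ is small. Since $\xi^t$ is bounded, (7) and Lemma 3(c) give the following for all $t$.

- At model $q$, a mobile group has value $\langle a_{g,q},\chi_q^t\rangle$ and gradient $a_{g,q}$. Since $\gamma<1$, it strictly prefers the hub and its own satellite to all other models.
- At model $p$, anchor $p$ has value $\langle c_p,\chi_p^t\rangle$ and gradient $c_p$. At any other model $q$, its value is at least $\Lambda\langle h_q,\chi_q^t\rangle$, which is larger.

For a mobile group with satellite $p$, the terms in $r+\eta\gamma t$ cancel by (7), so

$$\psi_g(\chi_p^t)-\psi_g(\chi_1^t)=\eta D_g^t+O(\|\Delta\|).$$

By Lemma 3(b), all groups follow the schedule strictly when $\Delta$ is small. Hence $G^t=F^t+c$, and (8) shows that $(\chi^t,M^t)$ is the run of Algorithm 1. Finally, for large $r$,

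$$\Phi(\chi^t)\ge\langle c_1,\chi_1^t\rangle\ge\gamma\langle c_1,o_1\rangle\,\eta t.$$

This proves the theorem with $v=\gamma\langle c_1,o_1\rangle$. □
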